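\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\def\curl{\mathrm{curl}\,}
\def\cS{\mathcal{S}} \def\cK{\mathcal{K}} \def\cI{\mathcal{I}}
\def\sM{\mathsf{M}}

\title{Multigrid methods based on shifted inverse iteration with coarse correction for the Maxwell eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two multigrid schemes are proposed for a cluster of positive Maxwell eigenvalues, discretized by edge elements on nested shape-regular meshes with a sufficiently fine initial mesh. The coefficients are Hermitian, bounded and uniformly positive definite, and may be discontinuous. On each new mesh the first scheme performs one Helmholtz projection and one shifted solve per eigenpair; its other solves take place on the preceding mesh. If the elements approximate the source problem with order $h^s$, the scheme keeps this order whenever $h_i\ge h_{i-1}^{5}$. Earlier results for the Maxwell problem require an exponent of at most $3$. With $m$ sweeps per mesh the exponent becomes $2\cdot3^m-1$. The second scheme solves only positive definite problems on the finest mesh and reaches the exponent $2m+1$. For lowest order elements on a rectangle we prove that both exponents are best possible among methods that combine coarse fields, Helmholtz projections and $m$ shifted solves. The admissible shifts are Rayleigh quotients of computed discretely divergence-free fields in the first case, and nonpositive numbers in the second. For $m=1$, no choice of the shift from the coarse matrices can improve the exponent $5$ uniformly over Lipschitz coefficients.
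\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{MULTIGRID METHODS FOR MAXWELL EIGENVALUES}{MULTIGRID METHODS FOR MAXWELL EIGENVALUES}

\section{Introduction}
The resonant frequencies of an electromagnetic cavity are determined by the Maxwell eigenvalue problem, and edge elements are the standard way to approximate them \cite{boffi,hiptmair,monk}. The discrete curl operator has a large kernel, which an eigensolver on a fine mesh has to avoid. Preconditioned iterations do so by a Helmholtz projection in every step, and linear convergence has been proved for them \cite{hn,lx,lxz}. Two-grid methods instead solve the eigenvalue problem on a mesh of size $H$ and a fixed number of linear problems on a mesh of size $h$. Their strength is measured by the largest $t$ for which $h=H^t$ still gives the full accuracy of the fine mesh.

For coercive problems and linear elements, Xu and Zhou \cite{xz} obtained $t=2$. The shifted inverse iteration of Hu and Cheng \cite{hc} and Yang and Bi \cite{yb} raises this to $t=4$; a multigrid version is given in \cite{ybhy}. For the Maxwell problem, Zhou, Hu, Zhong, Shu and Chen \cite{zhou} proved $t=3$ for two algorithms, one with a Helmholtz projection on the fine mesh and one without. Han \cite{han} extended the latter to sequences of meshes and to discontinuous Hermitian coefficients. Let $\delta_h$ be the best approximation error of the eigenspace. Theorems 3.6 and 3.7 of \cite{han} give optimal errors for the Rayleigh quotient iteration if $\delta_{h_i}=\delta_{h_{i-1}}^{t_i}$ with $1<t_i\le3-\varepsilon$, and for a fixed shift if $\delta_{h_i}\ge\beta_0\delta_{h_{i-1}}$. To our knowledge the exponent $3$ has not been improved for this problem; it is still the one quoted in the recent paper \cite{lxz}.

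This paper relaxes both conditions and determines how far they can be relaxed. We assume nested meshes, a sufficiently fine initial mesh and exact linear solves. Let $\eta_h\to0$ be the approximation factor of the source problem, defined in (\ref{eta}), and let $H=h_{i-1}$, $h=h_i$ be adjacent meshes.
\begin{itemize}
\item With one projection and one shifted solve per eigenpair on the new mesh, the errors are optimal if $\eta_H^2\delta_H^3\lesssim\delta_h$ on every level (Theorem \ref{main}). If $\eta_h\lesssim h^s$, the order $h^s$ is therefore kept for $t\le5$, and for $t\le2\cdot3^m-1$ with $m$ sweeps.
\item With the fixed shift $-1$, so that all problems on the finest mesh are positive definite, the condition is $\eta_H^{2m}\delta_H\lesssim\delta_h$. This corresponds to $t\le2m+1$.
\item If only the shifted solve is performed on the finest mesh, as in \cite{han}, a different output formula gives the eigenvalues, and the electric and magnetic fields in $L^2$, with $t\le4$ in the last step (Theorem \ref{free}).
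\end{itemize}
The schemes treat a whole cluster, and the constants do not depend on the gaps inside it. The price is $m+1$ additional linear solves per eigenpair on the preceding mesh.

Two effects are responsible for the gain. First, the error of a coarse eigenfunction is of higher order in $L^2$ only in its divergence-free part. The remaining part is a gradient, which a shifted solve does not smooth. Second, once this gradient has been removed, the error left by the shifted solve is regular enough to be approximated on the coarse mesh. In the last section we prove lower bounds for lowest order elements on rectangles. They show that the scheme of \cite{han} fails for $t>3$, and that $2\cdot3^m-1$ and $2m+1$ are optimal in the classes of methods defined there.

Several ingredients are borrowed. A coarse correction after a fine Newton step goes back to Xu's two-grid methods for nonlinear equations \cite{xu94,xu96}. For coercive eigenvalue problems, the multilevel correction method \cite{linxie} combines unshifted solves with a coarse space, and Dang, Wang, Xie and Zhou \cite{dang} proved that it contracts with a factor of order $\eta_H^2$. Our second scheme is a Maxwell counterpart of that result, with a linear correction. Our basic step is the block Newton, or Jacobi--Davidson, correction \cite{lst,sv}.

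The notation $a\lesssim b$ stands for $a\le Cb$, where $C$ depends neither on the meshes nor on the number of levels, and $a\simeq b$ stands for $a\lesssim b\lesssim a$.

\section{Preliminaries}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polyhedron. We seek $\lambda>0$ and $u\ne0$ with
\[
\curl(\mu^{-1}\curl u)=\lambda\epsilon u,\quad \mathrm{div}(\epsilon u)=0\quad\mbox{in }\Omega,\qquad u_t=0\quad\mbox{on }\partial\Omega .
\]
The permittivity $\epsilon$ and the permeability $\mu$ are measurable, bounded, uniformly positive definite Hermitian matrices; $\mu$ is scalar if $d=2$.

\subsection{Some weak forms}
Put $V=H_0(\mathrm{curl},\Omega)$ and
\[
(u,v)=\int_\Omega\epsilon u\cdot\bar v,\qquad a(u,v)=\int_\Omega\mu^{-1}\curl u\cdot\overline{\curl v},\qquad b_\sigma(u,v)=a(u,v)-\sigma(u,v).
\]
We write $\|v\|_0^2=(v,v)$, $\|v\|_a^2=a(v,v)$ and $\|v\|_A^2=\|v\|_a^2+\|v\|_0^2$. Orthogonality refers to $(\cdot,\cdot)$ unless stated otherwise. The weak form is
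\begin{equation}\label{weak}
a(u,v)=\lambda(u,v),\qquad\forall v\in V .
\end{equation}
Let $N\subset V$ be the kernel of the curl, $P$ the orthogonal projection onto $N^\perp$, and $X=V\cap N^\perp$. The embedding of $X$ into $L^2$ is compact \cite{hiptmair}. Hence the positive eigenvalues form a sequence $\lambda_1\le\lambda_2\le\cdots\to\infty$, and the operator $T:L^2\to X$ defined by
\[
a(Tf,v)=(Pf,v),\qquad\forall v\in V,
\]
is compact.

We fix a cluster $J=\{k,\dots,k+q-1\}$ such that, with $\lambda_0=0$,
\[
g:=\min\{\lambda_k-\lambda_{k-1},\ \lambda_{k+q}-\lambda_{k+q-1}\}>0 .
\]
Let $M$ be the span of its eigenfunctions and $\cI=[\lambda_k-g/2,\lambda_{k+q-1}+g/2]$. The setting of \cite{han} is that of one eigenvalue of multiplicity $q$.

For $q$-dimensional subspaces of $V$ define
\[
\Theta(U,W)=\max_{u\in U,\ \|u\|_0=1}\ \min_{w\in W}\|u-w\|_A .
\]
If $\Theta(U,W)\le1/2$, the best approximation map $U\to W$ changes $\|u\|_0$ by at most one half and is therefore bijective. It follows that
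\begin{equation}\label{gap}
\Theta(W,U)\le2\Theta(U,W),\qquad\Theta(U,W')\le\Theta(U,W)+2\Theta(W,W').
\end{equation}

\subsection{Edge element discretizations and error estimates}
Let $V_h\subset V$ be the N\'ed\'elec space of the first family and of fixed order on a shape-regular simplicial mesh. Put $N_h=N\cap V_h$ and $X_h=V_h\cap N_h^\perp$. There are projections $\Pi_h:L^2\to V_h$, uniformly bounded in $L^2$, that commute with the curl and hence satisfy $\Pi_hN\subset N_h$ \cite{cw}. Uniform square meshes of a rectangle are also admitted; there one takes tensor products of the one-dimensional projections.

Define $A_h:V_h\to V_h$ by $(A_hu,v)=a(u,v)$. Its positive eigenvalues are $\lambda_{1,h}\le\lambda_{2,h}\le\cdots$, and $M_h$ is the span of the eigenfunctions with indices in $J$. Let $P_h$ and $E_h$ be the orthogonal projections of $V_h$ onto $X_h$ and $M_h$, and let $F_h=P_h-E_h$. These projections commute with $A_h$. Applying the Helmholtz projection $P_h$ amounts to one scalar Poisson problem, with a potential that is constant on each component of $\partial\Omega$.

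We measure approximation by
\begin{align}
\eta_h&=\sup_{w\in X,\ \|w\|_a=1}\ \inf_{v\in V_h}\|w-v\|_0+\sup_{\|f\|_0=1}\ \inf_{v\in V_h}\|Tf-v\|_A,\label{eta}\\
\delta_h&=\sup_{u\in M,\ \|u\|_0=1}\ \inf_{v\in V_h}\|u-v\|_A.\nonumber
\end{align}
Both are nonincreasing under refinement, $\delta_h\lesssim\eta_h$, and $\eta_h\to0$ as $h\to0$ by compactness. In all upper estimates below they may be replaced by upper bounds having the same three properties.

The constants in Sections 2 and 3 depend only on $\lambda_1$, $\lambda_{k+q}$, $g$, $q$, the bound for $\Pi_h$ and the number $m$ of sweeps. A quantity is called \emph{small} if it lies below a threshold with the same dependence. We assume throughout that $\eta_h$ is small for every mesh considered.

The estimates of this subsection are of a standard type; cf.\ \cite{afw,boffi,monk,sf}. We prove them in order to control the constants. Let $T_h:L^2\to X_h$ be given by $a(T_hf,v)=(f,v)$ for all $v\in X_h$.

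\begin{lemma}\label{source}
We have $\|(T-T_h)f\|_A\lesssim\eta_h\|f\|_0$. If $V_H\subset V_h$, then
\begin{equation}\label{approx}
\inf_{v\in V_H}\|\phi-v\|_A\lesssim\eta_H\|A_h\phi\|_0,\qquad\forall\phi\in X_h .
\end{equation}
\end{lemma}
\begin{proof}
Let $v\in X_h$. The field $v-\Pi_hPv=\Pi_h(v-Pv)$ lies in $N_h$, so it is orthogonal to $v-Pv$. Therefore
\[
\|v-Pv\|_0\le\|Pv-\Pi_hPv\|_0\lesssim\eta_h\|v\|_a ,
\]
and in particular $\|v\|_A\lesssim\|v\|_a$ on $X_h$.

Let $w_h$ be the best approximation of $Tf$ from $V_h$ in $\|\cdot\|_A$. Testing with $N_h$ shows that $w_h\in X_h$. For $v=T_hf-w_h$ we get
\[
\|v\|_a^2=(f,v-Pv)+a(Tf-w_h,v)\lesssim\eta_h\|f\|_0\|v\|_a ,
\]
which gives the first claim. For (\ref{approx}), write $\phi=T_hA_h\phi$ and take $v=T_HA_h\phi$.
\end{proof}

The operators $T$ and $T_h$ are self-adjoint in $L^2$, so Lemma \ref{source} gives $|\lambda_j^{-1}-\lambda_{j,h}^{-1}|\lesssim\eta_h$. Hence $|\lambda_j-\lambda_{j,h}|\le g/4$ for $j\le k+q$. Consequently, for $\sigma\in\cI$, every eigenvalue $\nu$ of $A_h$ on $V_h\cap M_h^\perp$, including $\nu=0$, satisfies $|\nu-\sigma|\gtrsim1+\nu$. Expansion in eigenfunctions gives, for $w\in V_h\cap M_h^\perp$ and $\sigma\in\cI$,
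\begin{align}
\|w\|_A+\|A_hw\|_0&\lesssim\|(A_h-\sigma)w\|_0,\label{res}\\
\|w\|_A&\lesssim\sup_{v\in V_h\cap M_h^\perp}\frac{|b_\sigma(w,v)|}{\|v\|_A}.\label{infsup0}
\end{align}

For a $q$-dimensional space $U\subset V_h$ we use three error measures:
\[
\theta_h(U)=\max\|(I-E_h)u\|_A,\quad\alpha_h(U)=\max\|F_hu\|_0,\quad\zeta_h(U)=\max\|A_hF_hu\|_0 ,
\]
where the maxima are over $u\in U$ with $\|u\|_0=1$. Note that $\theta_h(U)=\Theta(U,M_h)$, and that $\theta_h(U)\lesssim\zeta_h(U)$ if $U\subset X_h$. The \emph{Ritz pairs} $(\rho_j,y_j)$, $j\in J$, of $U$ are the eigenpairs of (\ref{weak}) restricted to $U$, with $\rho_j$ nondecreasing and $y_j$ orthonormal.

\begin{lemma}\label{ritz}
If $\theta=\theta_h(U)$ is small, then $\rho_j\in\cI$ and
\begin{gather}
|\rho_j-\lambda_{j,h}|+\|(A_h-\rho_j)E_hy_j\|_0\lesssim\theta^2,\label{ritz1}\\
|b_{\rho_j}(y_j,v)|\lesssim\theta\|v\|_A,\qquad\forall v\in V_h .\label{ritz2}
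\end{gather}
Likewise, $|\rho_j-\lambda_j|\lesssim\Theta(U,M)^2$ if $\Theta(U,M)$ is small.
\end{lemma}
\begin{proof}
The map $E_h:U\to M_h$ is bijective, with $\|E_hu\|_0\ge\|u\|_0/2$. For $u,v\in U$ and $\sigma\in\cI$,
\[
|b_\sigma(u,v)-b_\sigma(E_hu,E_hv)|=|b_\sigma(u-E_hu,v-E_hv)|\lesssim\theta^2\|u\|_0\|v\|_0 .
\]
Thus the Rayleigh quotients of $u$ and $E_hu$ differ by $O(\theta^2)$, and the min--max principle bounds $|\rho_j-\lambda_{j,h}|$. The choice $u=y_j$, $\sigma=\rho_j$ gives the rest of (\ref{ritz1}). Splitting $y_j=E_hy_j+(I-E_h)y_j$ gives (\ref{ritz2}). The last claim is proved in the same way with the orthogonal projection onto $M$.
\end{proof}

\begin{theorem}\label{apriori}
We have $\Theta(M,M_h)+\Theta(M_h,M)\lesssim\delta_h$ and $|\lambda_{j,h}-\lambda_j|\lesssim\delta_h^2$ for $j\in J$. If $V_H\subset V_h$ and $U\subset V_H$ has dimension $q$, then
\begin{equation}\label{transfer}
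\theta_h(U)\lesssim\delta_H+\theta_H(U),\qquad\alpha_h(U)\lesssim\eta_H\delta_H+\theta_H(U).
\end{equation}
\end{theorem}
\begin{proof}
Let $(\lambda_j,u)$, $j\in J$, be a normalized eigenpair, and let $w$ be the best approximation of $u$ from $V_h$ in $\|\cdot\|_A$. Then $b_{\lambda_j}(w,v)=(\lambda_j+1)(u-w,v)$ for all $v\in V_h$, so (\ref{res}) gives $\|(I-E_h)w\|_A\lesssim\delta_h$. Hence $\Theta(M,M_h)\lesssim\delta_h$. The first two claims follow from (\ref{gap}) and Lemma \ref{ritz}.

Since $u=E_Hu+(I-E_H)u$ for $u\in U$, it suffices to prove (\ref{transfer}) for $U=M_H$. By (\ref{gap}), $\theta_h(M_H)\lesssim\delta_H$. Let $(\rho,y)$ be a Ritz pair of $M_H$, so that $b_\rho(y,v)=0$ for all $v\in V_H$. Let $\phi\in F_hV_h$ solve $(A_h-\rho)\phi=F_hy$. By (\ref{ritz2}), (\ref{approx}) and (\ref{res}), a suitable $v\in V_H$ gives
\[
\|F_hy\|_0^2=b_\rho(y,\phi)=b_\rho(y,\phi-v)\lesssim\delta_H\eta_H\|F_hy\|_0 .
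\]
This proves the bound for $\alpha_h(M_H)$.
\end{proof}

\section{Multigrid schemes based on shifted inverse iteration}
\subsection{Multigrid schemes}
Both schemes are built from one operation. Let $U\subset V_h$ have dimension $q$ and Ritz pairs $(\rho_j,y_j)$, and let $W\subset V_h$ be an edge element space. For each $j\in J$, find $d_j\in W\cap U^\perp$ such that
\begin{equation}\label{step}
b_{\rho_j}(y_j+d_j,v)=0,\qquad\forall v\in W\cap U^\perp ,
\end{equation}
and set $\cS(U,W)=\mathrm{span}\{y_j+d_j:\ j\in J\}$. Problem (\ref{step}) is a shifted Maxwell equation on $W$, bordered by $q$ Lagrange multipliers. If $q=1$, $W=V_h$ and $\rho_k$ is not an eigenvalue of $A_h$, then $\cS(U,V_h)=(A_h-\rho_k)^{-1}U$. This is the Rayleigh quotient step of \cite{han,zhou}.

\medskip\noindent
\textbf{Scheme 3.1.} Rayleigh quotient iteration with coarse correction.\\
Given nested spaces $V_{h_0}\subset\cdots\subset V_{h_l}$ and the number $m\ge1$ of sweeps.\\
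\textbf{Step 1.} Solve the eigenvalue problem on $V_{h_0}$. Set $U\Leftarrow M_{h_0}$ and $i\Leftarrow1$.\\
\textbf{Step 2.} $U\Leftarrow\cS(U,V_{h_{i-1}})$. (For $i=1$ this changes nothing.)\\
\textbf{Step 3.} Helmholtz projection: $Y\Leftarrow P_{h_i}U$.\\
\textbf{Step 4.} Shifted solve: $Z\Leftarrow\cS(Y,V_{h_i})$.\\
\textbf{Step 5.} Coarse correction: $U\Leftarrow\cS(Z,V_{h_{i-1}})$. Steps 3--5 form a sweep and are executed $m$ times.\\
\textbf{Step 6.} Set $U^{h_i}=U$ and compute its Ritz values $\lambda_j^{h_i}$, $j\in J$. If $i=l$, stop; otherwise set $i\Leftarrow i+1$ and go to Step 2.

\medskip\noindent
\textbf{Scheme 3.2.} Fixed shift with coarse correction.\\
Given also an integer $i_0$ with $0\le i_0<l$. Proceed as in Scheme 3.1, but for $i>i_0$ replace Step 4 by\\
\textbf{Step 4$'$.} $Z\Leftarrow(A_{h_i}+1)^{-1}Y$.

\medskip
{\bf Remark 3.1.} For $m=1$ and a simple eigenvalue, the systems solved on the finest mesh in Scheme 3.1 are one Poisson problem and one shifted Maxwell problem, as in the projected algorithm of \cite{zhou}. Step 5 needs residuals and inner products on $V_{h_i}$, but its unknowns lie in $V_{h_{i-1}}$. In Scheme 3.2 all systems on the finest mesh are positive definite.

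\subsection{Error analysis}
In this subsection $V_H\subset V_h$ are two edge element spaces, possibly equal, and $U,Y,Z$ have dimension $q$. We first show that (\ref{step}) is uniformly well posed, even if the shift is a discrete eigenvalue.

\begin{lemma}\label{stab}
Let $U\subset V_h$ with $\theta_h(U)$ small, and let $\sigma\in\cI$. Then $\Theta(M_H,U)\lesssim\delta_H+\theta_h(U)$, and
\[
\|w\|_A\lesssim\sup_{v\in V_H\cap U^\perp}\frac{|b_\sigma(w,v)|}{\|v\|_A},\qquad\forall w\in V_H\cap U^\perp .
\]
\end{lemma}
\begin{proof}
The bound for $\tau=\Theta(M_H,U)$ follows from Theorem \ref{apriori} and (\ref{gap}). For $v\in V_H\cap U^\perp$ and any $u\in U$ we have $\|E_Hv\|_0^2=(v,E_Hv-u)$. Hence $\|E_Hv\|_A\lesssim\tau\|v\|_0$.

Thus $v\mapsto v'=(I-E_H)v$ maps $V_H\cap U^\perp$ into $V_H\cap M_H^\perp$ with $\|v'\|_A\simeq\|v\|_A$. The map is onto, because its domain has dimension at least $\dim V_H-q$. Moreover,
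\[
|b_\sigma(w,v)-b_\sigma(w',v')|=|b_\sigma(E_Hw,E_Hv)|\lesssim\tau^2\|w\|_0\|v\|_0 .
\]
Since $\tau$ is small, the claim follows from (\ref{infsup0}) on $V_H$.
\end{proof}

As $d_j\perp U$ in (\ref{step}), we have $\|\sum_j\beta_j(y_j+d_j)\|_0^2\ge\sum_j|\beta_j|^2$. Therefore $\cS(U,W)$ has dimension $q$, and its error measures can be estimated on the basis $y_j+d_j$ at the cost of a factor $\sqrt q$.

\begin{lemma}\label{fine}
Let $Y\subset V_h$ with $\theta=\theta_h(Y)$ small.

{\rm(i)} If $Z=\cS(Y,V_h)$, then $\theta_h(Z)\lesssim\theta^3$ and $\zeta_h(Z)\lesssim\theta^2\alpha_h(Y)$.

{\rm(ii)} If $Z=(A_h+1)^{-1}Y$, then $\zeta_h(Z)\lesssim\alpha_h(Y)$.

\noindent In both cases $Y\subset X_h$ implies $Z\subset X_h$.
\end{lemma}
\begin{proof}
(i) Lemma \ref{stab} with $V_H=V_h$ and (\ref{ritz2}) give $\|d_j\|_A\lesssim\theta$. Put $z_j=y_j+d_j$. By (\ref{step}), the field $c_j=(A_h-\rho_j)z_j$ lies in $Y$. For $n\in J$ we have $b_{\rho_j}(y_j,y_n)=0$ and $(d_j,y_n)=0$, so (\ref{ritz2}) gives
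\[
|(c_j,y_n)|=|b_{\rho_n}(d_j,y_n)|\lesssim\theta^2 .
\]
Hence $\|c_j\|_0\lesssim\theta^2$. Now (\ref{res}) yields
\[
\|(I-E_h)z_j\|_A\lesssim\|(I-E_h)c_j\|_0\lesssim\theta^3,\qquad\|A_hF_hz_j\|_0\lesssim\|F_hc_j\|_0\lesssim\theta^2\alpha_h(Y).
\]
Finally $-\rho_j(I-P_h)z_j=(I-P_h)c_j$, which vanishes if $Y\subset X_h$.

(ii) For $y\in Y$ and $z=(A_h+1)^{-1}y$ we have $\|A_hF_hz\|_0\le\|F_hy\|_0$ and $\|z\|_0\ge\|E_hz\|_0\gtrsim\|y\|_0$. The space $X_h$ is invariant under $A_h$.
\end{proof}

Lemma \ref{fine} controls the new error in the strong norm $\|A_h\cdot\|_0$. The coarse correction converts this regularity into powers of $\eta_H$.

\begin{lemma}\label{coarse}
Let $Z\subset X_h$ with $\zeta=\zeta_h(Z)\le\eta_H$, and let $U=\cS(Z,V_H)$. Then
\[
\theta_h(U)\lesssim\eta_H\zeta,\qquad\alpha_h(U)\lesssim\eta_H^2\zeta .
\]
\end{lemma}
\begin{proof}
Since $\theta_h(Z)\lesssim\zeta$, Lemmas \ref{ritz} and \ref{stab} apply to $Z$. Put $W=V_H\cap Z^\perp$. We claim that every $\phi\in F_hV_h$ has an approximation $v_\phi\in W$ with
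\begin{equation}\label{approxW}
\|\phi-v_\phi\|_A\lesssim\eta_H\|A_h\phi\|_0 .
\end{equation}
Take $v_0\in V_H$ from (\ref{approx}). For $z\in Z$ with $\|z\|_0=1$,
\[
|(v_0,z)|\le\|v_0-\phi\|_0+|(\phi,F_hz)|\lesssim(\eta_H+\zeta)\|A_h\phi\|_0 .
\]
Because $\Theta(M_H,Z)$ is small, the orthogonal projection onto $Z$ maps $M_H$ bijectively onto $Z$, with an inverse of norm at most $2$. So there is $v_1\in M_H$ with $v_0-v_1\perp Z$ and $\|v_1\|_A\lesssim\eta_H\|A_h\phi\|_0$. Then $v_\phi=v_0-v_1$ satisfies (\ref{approxW}).

Let $(\rho,y)$ be a Ritz pair of $Z$ and $d\in W$ its correction. Put
\[
f=F_hy,\qquad x=f+d,\qquad r=(A_h-\rho)E_hy\in M_h .
\]
Then $\|A_hf\|_0\le\zeta$, and $\|r\|_0\lesssim\zeta^2$ by (\ref{ritz1}). Since $y\in X_h$, we have $y+d=E_hy+x$, and (\ref{step}) reads
\begin{equation}\label{galerkin}
b_\rho(x,v)=-(r,v),\qquad\forall v\in W .
\end{equation}
Thus $d+v_f\in W$ satisfies $b_\rho(d+v_f,v)=b_\rho(v_f-f,v)-(r,v)$ for $v\in W$. Lemma \ref{stab} and (\ref{approxW}) give
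\[
\|x\|_A\le\|f-v_f\|_A+\|d+v_f\|_A\lesssim\eta_H\zeta+\zeta^2\lesssim\eta_H\zeta .
\]

Next let $\phi\in F_hV_h$ solve $(A_h-\rho)\phi=F_hx$. We use (\ref{galerkin}) and $(r,\phi)=0$, and then (\ref{approxW}) and (\ref{res}):
\[
\|F_hx\|_0^2=b_\rho(x,\phi)=b_\rho(x,\phi-v_\phi)+(r,\phi-v_\phi)\lesssim(\eta_H\zeta+\zeta^2)\,\eta_H\|F_hx\|_0 .
\]
Since $(I-E_h)(y+d)=(I-E_h)x$ and $F_h(y+d)=F_hx$, both estimates follow.
\end{proof}

We can now relate two adjacent levels. Write $\eta_i=\eta_{h_i}$, $\delta_i=\delta_{h_i}$ and
\[
r_i=\begin{cases}\eta_{i-1}^{\,3^m-1}\,\delta_{i-1}^{\,3^m}&\mbox{if level $i$ uses Step 4},\\[2pt]
\eta_{i-1}^{\,2m}\,\delta_{i-1}&\mbox{if level $i$ uses Step 4$'$}.\end{cases}
\]

\begin{theorem}\label{twolevel}
There is a constant $C_0$ with the following property. For every $L>0$ there is $\eta_*>0$ such that, if $\eta_{i-1}\le\eta_*$ and the space $U\subset V_{h_{i-1}}$ entering Step 2 satisfies $\theta_{h_{i-1}}(U)\le L\delta_{i-1}$, then level $i$ is well defined and
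\[
\theta_{h_i}(U^{h_i})\le C_0r_i .
\]
\end{theorem}
\begin{proof}
Put $H=h_{i-1}$ and $h=h_i$. By Lemma \ref{fine}(i) on $V_H$, after Step 2 we have $\theta_H(U)\le CL^3\delta_H^3$. Since $\delta_H\lesssim\eta_H$, this is at most $\eta_H\delta_H$ for a suitable $\eta_*$. Then (\ref{transfer}) gives
\begin{equation}\label{start}
\varepsilon(U):=\theta_h(U)+\eta_H^{-1}\alpha_h(U)\lesssim\delta_H ,
\end{equation}
with a constant independent of $L$.

Consider a sweep that starts from a space $U$ with $\varepsilon=\varepsilon(U)$ small, and call its result $U^+$. We have $\|P_hu\|_0\ge\|u\|_0/2$ on $U$ and $(I-E_h)P_h=F_hP_h=F_h$. Hence $\varepsilon(Y)\le2\varepsilon$. By Lemma \ref{fine}, $Z\subset X_h$, with $\zeta_h(Z)\lesssim\eta_H\varepsilon^3$ after Step 4 and $\zeta_h(Z)\lesssim\eta_H\varepsilon$ after Step 4$'$. In either case $\zeta_h(Z)\le\eta_H$, and Lemma \ref{coarse} gives
\[
\varepsilon(U^+)\lesssim\eta_H^2\varepsilon^3\quad\mbox{(Step 4)},\qquad\varepsilon(U^+)\lesssim\eta_H^2\varepsilon\quad\mbox{(Step 4$'$)} .
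\]
In particular $\varepsilon(U^+)\le\varepsilon$, so the argument can be repeated. The first inequality says that $\eta_H\varepsilon$ is cubed in each sweep, up to a constant. Starting from (\ref{start}), $m$ sweeps give the claim.
\end{proof}

{\bf Condition 3.1.} There is $K>0$ such that $r_i\le K\delta_i$ for $1\le i<l$.

\begin{theorem}\label{main}
Suppose that Condition 3.1 holds. There is $H_0>0$, which depends on $K$ but not on $l$, such that Schemes 3.1 and 3.2 are well defined for $h_0\le H_0$ and, for $j\in J$,
\begin{align}
\Theta(U^{h_l},M_{h_l})&\lesssim r_l,&|\lambda_j^{h_l}-\lambda_{j,h_l}|&\lesssim r_l^2,\label{main1}\\
\Theta(U^{h_l},M)&\lesssim\delta_l+r_l,&|\lambda_j^{h_l}-\lambda_j|&\lesssim\delta_l^2+r_l^2 .\label{main2}
\end{align}
If also $r_l\le K\delta_l$, the errors in (\ref{main2}) have the optimal orders $\delta_l$ and $\delta_l^2$.
\end{theorem}
\begin{proof}
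Take $L=C_0K$ in Theorem \ref{twolevel}, and choose $H_0$ so that $\eta_0\le\eta_*$. Then $\eta_i\le\eta_*$ for all $i$. The hypothesis of that theorem holds for $i=1$, since $\theta_{h_0}(M_{h_0})=0$. If it holds for some $i<l$, then $\theta_{h_i}(U^{h_i})\le C_0r_i\le L\delta_i$, which is the hypothesis for $i+1$. By induction $\theta_{h_l}(U^{h_l})\le C_0r_l$. Lemma \ref{ritz} completes (\ref{main1}). Theorem \ref{apriori} and (\ref{gap}) then give (\ref{main2}).
\end{proof}

{\bf Remark 3.2.} Let $m=1$. The conditions of \cite{han}, recalled in the introduction, imply $r_i\lesssim\eta_{i-1}^2\delta_i$ for the corresponding scheme. So Theorem \ref{main} covers all nested mesh sequences admitted there, and on them the iteration error (\ref{main1}) is of higher order than the discretization error. No minimal amount of refinement is required.

\begin{corollary}\label{rates}
Assume that $\eta_h\lesssim h^s$ for some $s>0$, that $h_0$ is sufficiently small, and that $h_i\ge h_{i-1}^t$ for $1\le i\le l$. Here $t=2\cdot3^m-1$ on the levels that use Step 4, and $t=2m+1$ on those that use Step 4$'$. Then
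\[
\Theta(U^{h_l},M)\lesssim h_l^s,\qquad|\lambda_j^{h_l}-\lambda_j|\lesssim h_l^{2s},\quad j\in J .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $\eta_h$ and $\delta_h$ replaced by the upper bound $Ch^s$. Then $r_i\lesssim h_{i-1}^{ts}\le h_i^s$.
\end{proof}

For example, $s=1$ on convex domains with constant coefficients. With two meshes and one sweep, Scheme 3.1 then has the errors $O(h+H^5)$ and $O(h^2+H^{10})$, in place of $O(h+H^3)$ and $O(h^2+H^6)$.

Part of the gain survives if nothing but the shifted solve is done on the finest mesh. The device is to use harmonic Ritz values \cite{ppv}, which do not see gradients.

\begin{theorem}\label{free}
Under the assumptions of Theorem \ref{main}, put $h=h_l$ and replace Steps 3--6 on the last level by $Z\Leftarrow\cS(U,V_h)$. Let $\Lambda_j$, $j\in J$, be the eigenvalues, in nondecreasing order, of the $q\times q$ problem
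\[
z\in Z,\qquad(A_hz,A_hv)=\Lambda\,a(z,v),\quad\forall v\in Z .
\]
Put $r=\eta_{l-1}\delta_{l-1}^3$. Then $|\Lambda_j-\lambda_j|\lesssim\delta_l^2+r^2$. Moreover, every $z\in Z$ with $\|z\|_0=1$ satisfies $\|z\|_a\simeq\|A_hz\|_0\simeq1$ and
\[
\inf_{u\in M}\|z-u\|_a+\inf_{u\in M}\|A_hz-u\|_0\lesssim\delta_l+r .
\]
\end{theorem}
\begin{proof}
By the proof of Theorem \ref{main}, (\ref{start}) holds on the last level. Lemma \ref{fine}(i) shows that $\theta_h(Z)$ is small and that $\zeta_h(Z)\lesssim r$. Hence $E_h:Z\to M_h$ is bijective, and for $z\in Z$ with $\|z\|_0=1$ we have $\|E_hz\|_0\ge1/2$ and
\[
\|z-E_hz\|_a=\|F_hz\|_a\lesssim r,\qquad\|A_hz-A_hE_hz\|_0=\|A_hF_hz\|_0\lesssim r .
\]
Both $E_hz$ and $A_hE_hz$ lie in $M_h$, so Theorem \ref{apriori} gives the estimates for the fields. By orthogonality, the quotient $\|A_h\cdot\|_0^2/\|\cdot\|_a^2$ changes by $O(r^2)$ when $z$ is replaced by $E_hz$. Its min--max values on $M_h$ are the $\lambda_{j,h}$. Thus $|\Lambda_j-\lambda_{j,h}|\lesssim r^2$, and Theorem \ref{apriori} ends the proof.
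\end{proof}

{\bf Remark 3.3.} The field $A_hz$ approximates the electric field, and $\curl z$ the magnetic flux. No further solve is needed, since $A_hz_j=\rho_jz_j+c_j$ and $c_j$ is given by the multipliers in (\ref{step}). For a simple eigenvalue and $(A_h-\rho)u'=y$, the new formula is $\Lambda=\|\rho u'+y\|_0^2/a(u',u')$. If $\eta_h\lesssim h$, its error is $O(h^2+H^8)$ with $H=h_{l-1}$.

\section{Model examples}
We test the sharpness of the exponents on two examples, both treated analytically. In both, $\Omega$ is a rectangle with coordinates $(x_1,x_2)$ and $\epsilon=1$. We use lowest order edge elements on two nested uniform square meshes, with $H=\pi/n$ sufficiently small and $h\le H^2$. The coefficient $\mu$ is uniformly Lipschitz, so the fields in $X$ and $\curl Tf$ lie in $H^1$, and $\delta_h\lesssim\eta_h\lesssim h$. Let $S_h$ be the space of continuous piecewise linear functions on $(0,\pi)$ that vanish at both ends, and let $R(v)=\|v\|_a^2/\|v\|_0^2$.

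\medskip
{\em Example 4.1.} We show that the Rayleigh quotient scheme of \cite{han} cannot go beyond $t=3$. Let $\Omega=(0,\pi)^2$ and $\mu=1$. The eigenvalue $2$ is simple, with eigenfunction $(-\cos x_1\sin x_2,\ \sin x_1\cos x_2)$. The interpolant $s_H\in S_H$ of the sine is a discrete eigenfunction in one dimension, with eigenvalue
\[
\nu_H=\frac{6(1-\cos H)}{H^2(2+\cos H)}=1+\frac{H^2}{12}+O(H^4).
\]
Substitution shows that $(-s_H'(x_1)s_H(x_2),\ s_H(x_1)s_H'(x_2))$ is an eigenfunction of $A_H$ with eigenvalue $2\nu_H$. Let $y$ be this field, normalized in $L^2$.

The first component of $y$ is piecewise constant in $x_1$, so $\inf_{u\in M}\|y-u\|_0\gtrsim H$. By Theorem \ref{apriori}, $\Theta(M_h,M)\lesssim H^2$ and $\|F_hy\|_0\lesssim H^2$. Therefore $\|(I-P_h)y\|_0\gtrsim H$.

The scheme of \cite{han} computes $u'=(A_h-2\nu_H)^{-1}y$. Since $\nu_H-\nu_h\simeq H^2$, we have
\[
\|u'\|_A\lesssim H^{-2},\qquad\|F_hu'\|_A\lesssim H^2,\qquad\|(I-P_h)u'\|_0=\frac{\|(I-P_h)y\|_0}{2\nu_H}\gtrsim H .
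\]
As $M\perp N_h$, it follows that
\[
\inf_{u\in M}\Big\|\frac{u'}{\|u'\|_A}-u\Big\|_0\gtrsim H^3,\qquad 2\nu_h-R(u')\ge\frac{2\nu_h\|(I-P_h)u'\|_0^2-\|F_hu'\|_a^2}{\|u'\|_0^2}\gtrsim H^6 .
\]
So if $h=o(H^3)$, neither the eigenfunction error $O(h)$ nor the eigenvalue error $O(h^2)$ is attained.

\medskip
{\em Example 4.2.} Let $\Omega=(0,\pi)\times(0,\pi/2)$, let $n$ be even, and let
\[
\mu^{-1}=\kappa(x_1)=1+\tau H\psi(x_1/H),\qquad\tau\in\{0,1\}.
\]
Here $\psi\not\equiv0$ is real, smooth and $1$-periodic, has mean zero, and vanishes on $[0,1/2]$. The curl of a coarse field is constant on each coarse square, so the coarse matrices do not depend on $\tau$.

Identify $w\in S_h$ with the field $(0,w(x_1))\in V_h$. For $v\in V_h$ we have $\int v_2\,dx_2\in S_h$ and $\int\partial_2v_1\,dx_2=0$. Hence $A_h$ maps $S_h$ into itself and acts there as the linear finite element discretization of $-(\kappa w')'$. As $H\to0$, $\lambda_h:=\lambda_{1,h}\to1$ and $\lambda_{2,h}\to4$. The lowest eigenvalue on $S_h$ also tends to $1$. So the normalized first eigenfunction $u_h$ lies in $S_h$, and we may choose it to converge in $L^2$ to a positive multiple of $\sin x_1$.

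Given shifts $\sigma_1,\dots,\sigma_m\in\mathbb C$, define
\[
\cK_0=V_H+N_h,\qquad\cK_i=\cK_{i-1}+\{z\in V_h:\ (A_h-\sigma_i)z\in\cK_{i-1}\},
\]
and put $e_i=\inf_{v\in\cK_i}\|u_h-v\|_a$. The space $\cK_m$ contains every field obtainable from coarse fields by linear combinations, Helmholtz projections and $m$ successive shifted solves with arbitrary available right-hand sides. This includes all coarse corrections and the output of Schemes 3.1 and 3.2. The constants below may depend on $m$, but not on the shifts.

\begin{theorem}\label{lower}
In Example 4.2, for fixed $m\ge0$ and sufficiently small $H$,
\[
e_m\gtrsim H^{2m+1}\prod_{i=1}^m\frac{|\sigma_i-\lambda_h|}{1+|\sigma_i|}.
\]
\end{theorem}
\begin{proof}
Let $G$ be the union of the intervals $(jH,(j+\frac12)H)$, on which $\kappa=1$. Let $\chi_0\ge0$ be a fixed nonzero smooth $1$-periodic function, supported in $[1/8,3/8]$ modulo $1$, and let $\chi\in S_h$ interpolate $\chi_0(x_1/H)$. On nodal values, let $D^2$ be the second difference quotient and $\sM=I+h^2D^2/6$.

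The one-dimensional mass matrix is $h\sM$, and the stiffness matrix acts as $-hD^2$ on functions supported in $G$. Since $\sM$ and $D^2$ commute, $A_h\sM w=-D^2w$ whenever the support of $w$ has distance at least $2h$ from the complement of $G$. Put $\xi=\sM^m\chi$. For small $H$ we have $H/8\ge(m+3)h$, and therefore
\[
A_h^j\xi=(-D^2)^j\sM^{m-j}\chi,\qquad0\le j\le m .
\]

These functions are supported in $G$. Thus $\kappa\,\curl A_h^j\xi$ has mean zero on every coarse square, which gives
\begin{equation}\label{orth}
a(v,A_h^j\xi)=0,\qquad\forall v\in\cK_0,\quad0\le j\le m .
\end{equation}
The operator $\sM$ is an average with nonnegative weights, and the difference quotients of $\chi$ of order $j$ are $O(H^{-j})$. So $\|A_h^j\xi\|_a\lesssim H^{-2j-1}$. Also, $\xi$ is nonnegative and bounded, and its integral over each coarse interval is $\gtrsim H$. By the convergence of $u_h$, this implies $(u_h,\xi)\gtrsim1$.

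Let $p(\nu)=\prod_{i=1}^m(\nu-\sigma_i)$ and $\Psi=p(A_h)^*\xi$. Since $(A_h-\sigma_i)\cK_i\subset\cK_{i-1}+A_h\cK_{i-1}$, induction gives $p(A_h)\cK_m\subset\sum_{j=0}^mA_h^j\cK_0$. By (\ref{orth}), $a(v,\Psi)=a(p(A_h)v,\xi)=0$ for all $v\in\cK_m$. Therefore
\[
\lambda_h\,|p(\lambda_h)|\,(u_h,\xi)=|a(u_h-v,\Psi)|\lesssim\|u_h-v\|_a\,H^{-2m-1}\prod_{i=1}^m(1+|\sigma_i|),
\]
which proves the theorem.
\end{proof}

\begin{corollary}\label{optimal}
In Example 4.2 the following hold for sufficiently small $H$.

{\rm(i)} If each $\sigma_i$ is the Rayleigh quotient of a nonzero field in $\cK_{i-1}\cap X_h$, then $e_m\gtrsim H^{2\cdot3^m-1}$.

{\rm(ii)} If all $\sigma_i\le0$, then $e_m\gtrsim H^{2m+1}$.

{\rm(iii)} If $\sigma_1$ is the same for $\tau=0$ and $\tau=1$, in particular if it is computed in any way from the coarse matrices, then $e_1\gtrsim H^5$ for at least one value of $\tau$.

\noindent Moreover, $R(w)-\lambda_h\gtrsim e_m^2$ for every nonzero $w\in\cK_m\cap X_h$.
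\end{corollary}
\begin{proof}
Let $w\in\cK_i\cap X_h$ with $\|w\|_0=1$. Since $\lambda_{2,h}\ge\max\{3,2\lambda_h\}$,
\[
R(w)-\lambda_h=\|F_hw\|_a^2-\lambda_h\|F_hw\|_0^2\ge\tfrac12\|F_hw\|_a^2\ge\tfrac32\|F_hw\|_0^2 .
\]
If $R(w)-\lambda_h\le1$, then $|(w,u_h)|^2\ge1/3$, and the choice $v=w/(w,u_h)$ shows that $e_i^2\le6(R(w)-\lambda_h)$. Otherwise we use $e_i\le\|u_h\|_a\lesssim1$. In both cases
\[
\frac{R(w)-\lambda_h}{1+R(w)}\gtrsim e_i^2 .
\]
This proves the last assertion.

In case (i), Theorem \ref{lower} now gives $e_m\gtrsim H^{2m+1}\prod_{i<m}e_i^2$. The claim follows by induction, because
\[
2m+1+2\sum_{i=0}^{m-1}(2\cdot3^i-1)=2\cdot3^m-1 .
\]
Case (ii) is immediate from Theorem \ref{lower}.

For (iii) it suffices to show that the two values of $\lambda_h$ differ by $\gtrsim H^2$. For $\tau=0$ we have $\lambda_h=\nu_h\ge1$. For $\tau=1$, write $x=x_1$, let $\psi_1$ be the periodic primitive of $\psi$ with $\psi_1(0)=0$, and put
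\[
w=\sin x+z,\qquad z=-H^2\psi_1(x/H)\cos x .
\]
Then $w(0)=w(\pi)=0$ and $z'=-H\psi(x/H)\cos x+O(H^2)$. The frequencies of $\psi(x/H)$ are nonzero multiples of $2n$, so $\int_0^\pi\psi(x/H)\cos^2x\,dx=0$. Hence
\begin{align*}
\int_0^\pi(\kappa w'^2-w^2)\,dx&=\int_0^\pi(z'^2-z^2)\,dx+H\int_0^\pi\psi(x/H)\,w'^2\,dx\\
&=-H^2\int_0^\pi\psi(x/H)^2\cos^2x\,dx+O(H^3).
\end{align*}
Since $(0,w)\in X$, this gives $\lambda_1\le1-cH^2$ with $c>0$. By Theorem \ref{apriori}, $\lambda_h\le1-cH^2+Ch^2$, and $h\le H^2$ completes the proof.
\end{proof}

The field $u_h$ is within $O(h)$ of an exact eigenfunction. Thus, if $h=o(H^t)$, where $t$ is the exponent in one of the three cases, no field in $\cK_m$ approximates that eigenfunction with error $O(h)$. Schemes 3.1 and 3.2 fall under cases (i) and (ii), respectively, and by Corollary \ref{rates} they attain these exponents.

\begin{thebibliography}{99}
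\bibitem{afw} D.~N. Arnold, R.~S. Falk, and R. Winther, {\em Finite element exterior calculus: from Hodge theory to numerical stability}, Bull. Amer. Math. Soc., 47 (2010), pp.~281--354.
\bibitem{boffi} D. Boffi, {\em Finite element approximation of eigenvalue problems}, Acta Numer., 19 (2010), pp.~1--120.
\bibitem{cw} S.~H. Christiansen and R. Winther, {\em Smoothed projections in finite element exterior calculus}, Math. Comp., 77 (2008), pp.~813--829.
\bibitem{dang} H. Dang, Y. Wang, H. Xie, and C. Zhou, {\em Enhanced error estimates for augmented subspace method}, arXiv:2106.00548, 2021.
\bibitem{han} J. Han, {\em Multigrid methods based on shifted inverse iteration for the Maxwell eigenvalue problem}, arXiv:1702.08241, 2017.
\bibitem{hiptmair} R. Hiptmair, {\em Finite elements in computational electromagnetism}, Acta Numer., 11 (2002), pp.~237--339.
\bibitem{hn} R. Hiptmair and K. Neymeyr, {\em Multilevel method for mixed eigenproblems}, SIAM J. Sci. Comput., 23 (2002), pp.~2141--2164.
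\bibitem{hc} X. Hu and X. Cheng, {\em Acceleration of a two-grid method for eigenvalue problems}, Math. Comp., 80 (2011), pp.~1287--1301.
\bibitem{lx} Q. Liang and X. Xu, {\em A two-level preconditioned Helmholtz-Jacobi-Davidson method for the Maxwell eigenvalue problem}, Math. Comp., 91 (2022), pp.~623--657.
\bibitem{lxz} Q. Liang, X. Xu, and Q. Zhang, {\em Adaptive multilevel methods for the Maxwell eigenvalue problem}, arXiv:2603.29718, 2026.
\bibitem{linxie} Q. Lin and H. Xie, {\em A multi-level correction scheme for eigenvalue problems}, Math. Comp., 84 (2015), pp.~71--88.
\bibitem{lst} R. L\"osche, H. Schwetlick, and G. Timmermann, {\em A modified block Newton iteration for approximating an invariant subspace of a symmetric matrix}, Linear Algebra Appl., 275--276 (1998), pp.~381--400.
\bibitem{monk} P. Monk, {\em Finite Element Methods for Maxwell's Equations}, Oxford University Press, 2003.
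\bibitem{ppv} C.~C. Paige, B.~N. Parlett, and H.~A. van der Vorst, {\em Approximate solutions and eigenvalue bounds from Krylov subspaces}, Numer. Linear Algebra Appl., 2 (1995), pp.~115--133.
\bibitem{sv} G.~L.~G. Sleijpen and H.~A. van der Vorst, {\em A Jacobi--Davidson iteration method for linear eigenvalue problems}, SIAM J. Matrix Anal. Appl., 17 (1996), pp.~401--425.
\bibitem{sf} G. Strang and G.~J. Fix, {\em An Analysis of the Finite Element Method}, Prentice-Hall, 1973.
\bibitem{xu94} J. Xu, {\em A novel two-grid method for semilinear elliptic equations}, SIAM J. Sci. Comput., 15 (1994), pp.~231--237.
\bibitem{xu96} J. Xu, {\em Two-grid discretization techniques for linear and nonlinear PDEs}, SIAM J. Numer. Anal., 33 (1996), pp.~1759--1777.
\bibitem{xz} J. Xu and A. Zhou, {\em A two-grid discretization scheme for eigenvalue problems}, Math. Comp., 70 (2001), pp.~17--25.
\bibitem{yb} Y. Yang and H. Bi, {\em Two-grid finite element discretization schemes based on shifted-inverse power method for elliptic eigenvalue problems}, SIAM J. Numer. Anal., 49 (2011), pp.~1602--1624.
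\bibitem{ybhy} Y. Yang, H. Bi, J. Han, and Y. Yu, {\em The shifted-inverse iteration based on the multigrid discretizations for eigenvalue problems}, SIAM J. Sci. Comput., 37 (2015), pp.~A2583--A2606.
\bibitem{zhou} J. Zhou, X. Hu, L. Zhong, S. Shu, and L. Chen, {\em Two-grid methods for Maxwell eigenvalue problems}, SIAM J. Numer. Anal., 52 (2014), pp.~2027--2047.
\end{thebibliography}

\end{document}
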